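# Error Correction for Approximate Markov Chains and Its Minimax Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Markov chain Monte Carlo replaces a transition kernel by a cheaper one within $\epsilon$ of it in total variation. Ergodic averages of the cheaper chain are reliable, in general, only when $\epsilon$ is small compared with the mixing rate. We determine what is possible when the approximate kernel may be used in any way. Suppose the exact chain is reversible, with Doeblin constant $\alpha$ and conductance $\Phi$. From a warm start and $B$ calls to the approximate kernel, the minimax mean squared error for the expectation of a square-integrable function is

$$\min\Big\{1,\ \frac{\epsilon+1/B}{\alpha+\min\{\Phi,\ \Phi^2\log^2B\}}\Big\},$$

up to a power of $\log(1/(\epsilon+1/B))$. Computation can therefore correct the kernel error. It raises the tolerable error from $\Phi^2$ to $\Phi$, in proportion to the squared logarithm of the budget. For sampling, no budget gives such a correction.

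## 1 Introduction

Most Bayesian computation aims at posterior expectations $\Pi f=\int f\,d\Pi$. Markov chain Monte Carlo (MCMC) estimates them from a kernel $P$ that leaves $\Pi$ invariant. When $P$ is expensive, it is often replaced by a kernel $P_\epsilon$ within $\epsilon$ of it in total variation, built for example from data subsets or low-rank matrices.

Johndrow, Mattingly, Mukherjee and Dunson [2016] asked how large $\epsilon$ may be at a given computational budget. They showed that the ergodic average has worst-case bias of order $\epsilon/\alpha$, where $\alpha$ is the Doeblin constant of $P$, and proposed a "compminimax" criterion for choosing $\epsilon$. That criterion keeps the estimator fixed. It leaves open whether the restriction on $\epsilon$ belongs to the problem or only to the ergodic average.

Our main contribution is to solve the minimax problem over all algorithms, up to logarithmic factors, for reversible $P$. The answer has three consequences. At polynomial budgets, running the approximate chain and averaging is essentially optimal. At larger budgets it is not: detailed balance for the *exact* chain can be used to correct an *arbitrary* approximation, and we find the cost of doing so. Finally, this correction applies to expectations but not to samples.

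The perturbation theory of Markov chains is well developed. Mitrophanov [2005], Pillai and Smith [2014], Alquier et al. [2016], Johndrow and Mattingly [2017], Negrea and Rosenthal [2017] and Rudolf and Schweizer [2018] bound the bias by the one-step error times a mixing or relaxation time. Rudolf et al. [2024] give a survey. Lin et al. [2023, 2026] allow errors near the square root of the mixing rate for Gibbs samplers on graphical models, when the approximation preserves local structure. Gaitonde and Mossel [2025] change the estimator. They recover $\Pi$ from a corrupted transition matrix by adding restarts, under a weaker notion of closeness, provided the error is below the spectral gap. Query models related to ours appear, for exact chains, in Bressan et al. [2018] and Azarmehr et al. [2026].

The present results differ in two respects. The upper bound permits errors far above the spectral gap with no structure on the approximation or the state space. The lower bound holds for every algorithm at every budget. The proofs draw on robust averaging, maximum flows and accelerated optimization, and Section 3 credits these sources where they are used.

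## 2 Conductance and Approximation Error

This section states the assumptions and the minimax bounds, and then describes the error that can be tolerated at each budget. Throughout, $c$ and $C$ denote positive universal constants.

### 2.1 Approximate MCMC

Let $\Theta$ be a Polish space. Fix $0<\Phi\le1/32$, $0\le\alpha\le\Phi$, $0\le\epsilon\le1/2$ and $M\ge2$.

**Assumption 2.1** (Exact chain). $P$ is reversible with respect to $\Pi$. For all states $x,y$ and measurable sets $A$,

$$\|P(x,\cdot)-P(y,\cdot)\|_{TV}\le1-\alpha,\qquad \int_AP(x,A^c)\,\Pi(dx)\ge\Phi\,\Pi(A)\Pi(A^c).$$

The first condition is the Doeblin condition, and it is void when $\alpha=0$. It implies a spectral gap of at least $\alpha$, and hence the second condition with $\alpha$ in place of $\Phi$. So taking $\alpha\le\Phi$ loses nothing. The second condition implies a spectral gap of at least $\Phi^2/8$ [Lawler and Sokal, 1988].

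**Assumption 2.2** (Approximating kernel). $\sup_x\|P(x,\cdot)-P_\epsilon(x,\cdot)\|_{TV}\le\epsilon$.

The kernel $P_\epsilon$ need not be reversible or ergodic, and $\epsilon$ may exceed $\alpha$.

**Assumption 2.3** (Warm start). The initial distribution satisfies $\nu\le M\Pi$.

### 2.2 Main results

An *algorithm with budget* $B\ge2$ knows $\Theta$, $f$ and the numbers $\alpha,\Phi,\epsilon,M$. It makes at most $B$ calls. Each call returns a fresh draw from $\nu$, or from $P_\epsilon(x,\cdot)$ at any state $x$ the algorithm chooses. The algorithm may be adaptive and randomized, and all other computation is free.

**Definition** (Minimax discrepancies). With infima over algorithms of budget $B$, and suprema over problems satisfying Assumptions 2.1–2.3, let

$$D_2=\inf\sup_{\Pi f^2\le1}\mathbb E(\text{output}-\Pi f)^2,\qquad D_\infty=\inf\sup_{|f|\le1}\mathbb E(\text{output}-\Pi f)^2,$$

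$$D_{TV}=\inf\sup\|\text{law of output}-\Pi\|_{TV}.$$

The last two are the discrepancies of Johndrow et al. [2016], minimized over algorithms. Put

$$\bar\epsilon=\epsilon+\frac1B,\qquad \ell=M+\log\frac1{\bar\epsilon},\qquad \gamma=\alpha+\Phi^2,\qquad \Lambda=\alpha+\min\{\Phi,\Phi^2\log^2B\}.$$

**Theorem 2.4** (Minimax estimation error).

$$c\min\Big\{1,\frac{\bar\epsilon}\Lambda\Big\}\le D_2\le C\ell^{16}\,\frac{\bar\epsilon}\Lambda,\qquad\quad c\min\Big\{1,\frac{\bar\epsilon}\Lambda\Big\}^2\le D_\infty\le D_2 .$$

**Theorem 2.5** (Sampling cannot be corrected). For every $B$,

$$c\min\Big\{1,\frac\epsilon\gamma\Big\}\le D_{TV}\le C\ell\,\frac{\bar\epsilon}\gamma .$$

When $\epsilon$ is a small multiple of $\alpha$, no warm start is needed.

**Corollary 2.6** (Arbitrary start). If $0<\epsilon\le\alpha/8$ and $B\ge\epsilon^{-2}$, the upper bound on $D_2$ holds with $M=2$ for every initial distribution.

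**Remark 2.1** (Sharpness of bounds). For fixed $M$, Theorem 2.4 determines $D_2$ up to logarithmic factors, whose exponent we have not optimized. For bounded functions it determines the largest $\epsilon$ at which a fixed small error is attainable. It does not determine the whole curve $D_\infty$. As $B\to\infty$, Proposition 3.2 removes both the logarithms and the dependence on $M$:

$$\lim_BD_2\asymp\min\{1,\epsilon/\Phi\},\qquad \lim_BD_\infty\asymp\min\{1,\epsilon/\Phi\}^2 .$$

**Remark 2.2** (Reversibility is needed). If $P$ is not required to be reversible and $\alpha=0$, then $D_\infty\ge c$ at every budget, already for $\epsilon$ of order $\Phi^2$.

### 2.3 Analysis of the tolerable approximation error

Fix $M$ and a small target discrepancy, take $\alpha\le\Phi^2$, and let $\Phi\to0$. The theorems give the largest tolerable $\epsilon$ as follows, up to factors $\Phi^{o(1)}$.

| Budget | Estimation | Sampling |
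|---|---|---|
| $B=\Phi^{-a}$, $a>2$ | $\Phi^2$ | $\Phi^2$ |
| $\log B=\Phi^{-a}$, $0<a<1/2$ | $\Phi^{2-2a}$ | $\Phi^2$ |
| $\log B\ge\Phi^{-1/2}$ | $\Phi$ | $\Phi^2$ |

The distinction between $\Phi^2$ and $\Phi$ arises for standard samplers. Suitably scaled random walk Metropolis on a well-conditioned log-concave target in dimension $d$ has spectral gap of order $1/d$ and conductance of order $d^{-1/2}$ [Andrieu et al., 2024]. Its expectations can thus be recovered from any approximation with error $o(d^{-1/2})$.

If error $\epsilon$ buys a speedup $s(\epsilon)$ and the available time is $\tau_{\max}$, then $B=s(\epsilon)\tau_{\max}$. Minimizing $\bar\epsilon/\Lambda$ over $\epsilon$ gives the compminimax choice of kernel for $D_2$, up to logarithmic factors, with no restriction on the estimator. When $B$ is at most quasi-polynomial in $1/\bar\epsilon$, the quantities $\Lambda$ and $\gamma$ agree up to logarithms. Averaging over runs of the approximate chain, as in Appendix C.1, is then nearly minimax.

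## 3 Error-correcting algorithms

We first explain why correction is possible, then give a simple algorithm, and finally describe the algorithm that attains Theorem 2.4.

### 3.1 Bounded flows

A *flow* is a measurable function with $F(x,y)=-F(y,x)$. Write

$$\nabla u(x,y)=u(x)-u(y),\qquad \operatorname{div}F(x)=\int F(x,y)P(x,dy),$$

and define $\operatorname{div}_\epsilon$ in the same way from $P_\epsilon$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Pi)$, and put $\langle F,G\rangle_E=\frac12\iint FG\,\Pi(dx)P(x,dy)$. Reversibility and Assumption 2.2 give

$$\langle\operatorname{div}F,u\rangle=\langle F,\nabla u\rangle_E,\qquad |\operatorname{div}_\epsilon F-\operatorname{div}F|\le2\epsilon\|F\|_\infty. \tag{1}$$

So $\operatorname{div}F$ has mean zero, and $\operatorname{div}_\epsilon F$ is a control variate with bias at most $2\epsilon\|F\|_\infty$. The ergodic average implicitly uses the gradient of the solution of the Poisson equation, which can be as large as the mixing time. The next lemma supplies a smaller flow. It is a form of max-flow min-cut duality [cf. Strang, 1983] that controls two norms at once.

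**Lemma 3.1** (Bounded flows). For bounded $f$ there is a flow $F$ with $\operatorname{div}F=f-\Pi f$ almost everywhere and

$$\|F\|_\infty\le2\|f\|_\infty/\Phi,\qquad \|F\|_E\le4\|f\|/\Phi .$$

### 3.2 A clipped ergodic average

Write $[s]_L=\max\{-L,\min\{s,L\}\}$. For $\Gamma>0$, consider the equation

$$v(x)=f(x)+\int\big[\Gamma\{v(y)-v(x)\}\big]_L\,P_\epsilon(x,dy). \tag{2}$$

Without clipping, $v(x)$ is the expected ergodic average from $x$, with geometric weights and horizon $\Gamma$. Clipping goes back to Huber [1964]. Closely related devices are used for averaging on finite networks with faulty nodes [Ben-Ameur et al., 2013; He et al., 2022].

**Proposition 3.2** (Unlimited budget). Let $|f|\le1$ and $L=2/\Phi$. Then (2) has a unique bounded solution, and

$$\|v-\Pi f\|_{L^2(\nu)}\le\frac{4\epsilon}\Phi+\frac1\Phi\sqrt{\frac M{2\Gamma}} .$$

Moreover, $\lim_BD_\infty\le16\epsilon^2/\Phi^2$ and $\lim_BD_2\le4\epsilon/\Phi$.

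We evaluate $v$ by nested simulation, as in Kearns et al. [2002]. The cost does not depend on $\Theta$, but it is exponential in the depth of nesting. The main task is to minimize that depth.

### 3.3 An algorithm with optimal cost

The approximate chain follows the exact one for nearly $1/\epsilon$ steps, and a path of that length needs only one level of nesting. For $T$ slightly below $1/\epsilon$, define

$$H=I+T(I-P),\qquad R=H^{-1},\qquad \|u\|_T^2=\langle u,Hu\rangle=\|u\|^2+T\|\nabla u\|_E^2 .$$

We minimize $\|R(f-\operatorname{div}z)\|_T$ over bounded flows $z$. By Lemma 3.1, the function $R(f-\operatorname{div}z)$ equals $\Pi f$ at the optimum. With exact arithmetic and access to $P$, $k$ accelerated gradient steps would give squared error of order $1/(\Phi^2Tk^2)$. Since the depth $k$ is roughly $\log B$, this is the rate we want. The combination of linear solves and acceleration follows the maximum flow method of Lee et al. [2013].

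There are two obstacles. First, $R$ must be applied to large functions using only $P_\epsilon$, which may jump to states that $\Pi$ does not charge. We construct a nonlinear solver $\mathcal S$ with small *relative* error from characteristic functions of path integrals, which are bounded under any kernel.

Second, acceleration accumulates errors [Devolder et al., 2014]. We prevent this by splitting the momentum into two equal fractional sums, one on each side of the solver. Let $b=\frac12(1-1/\ell)$, and let $K$ be convolution of sequences with the Taylor coefficients of $(1-\zeta)^{-b}$. For a bounded function $\varphi$, start from $z_0=0$ and iterate

$$\delta_j=\varphi-\widehat{\operatorname{div}}_\epsilon z_j,\qquad \hat y_j=\mathcal S\big((K\delta)_j\big),\qquad z_{j+1}=\big[z_j+\kappa T\,\nabla(K\hat y)_j\big]_L. \tag{3}$$

Here $\kappa=1/(8\ell^2)$, and $\widehat{\operatorname{div}}_\epsilon$ is a Monte Carlo estimate of $\operatorname{div}_\epsilon$. We estimate $\Pi\varphi$ by evaluating

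$$G=\frac{\sum_{j<k}\hat y_j}{\sum_{j<k}(K\mathbf 1)_j} \tag{4}$$

at a draw from $\nu$, where $\mathbf 1=(1,1,\dots)$.

## 4 Discussion

For reversible chains, the mixing rate limits the kernel error that sampling can tolerate, while the conductance limits the error that estimation can tolerate. Moving from one limit to the other is expensive. Multiplying the tolerable error $\Phi^2$ by $r$ requires $\log B$ to be about $\sqrt r$. When a more accurate kernel is available at polynomial cost, it is the better use of the budget. Correction is relevant when the approximation cannot be improved, as with a fixed emulator.

The lower bounds treat the kernel as a black box on a large space, and known structure can make correction much cheaper. On a finite space, for instance, (2) can be solved for an empirical kernel at cost polynomial in the number of states. Two questions remain open here: the exact rate of $D_\infty$ at intermediate budgets, and whether the dependence on $M$ in Theorem 2.4 can be made logarithmic.

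## A Table of notation

| Symbol | Definition |
|---|---|
| $\bar\epsilon,\ \ell$ | $\epsilon+1/B$ and $M+\log(1/\bar\epsilon)$ |
| $\gamma,\ \Lambda$ | $\alpha+\Phi^2$ and $\alpha+\min\{\Phi,\Phi^2\log^2B\}$ |
| $[s]_L$ | $s$ clipped to $[-L,L]$ |
| $H,\ R$ | $I+T(I-P)$ and its inverse |
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_E,\ \lVert\cdot\rVert_T$ | norms of $L^2(\Pi)$, of flows, and of $H$ |
| $\lVert\cdot\rVert_r$ | weighted norm of a sequence, Appendix C.4 |

## B Proofs of Lemma 3.1 and Proposition 3.2

### B.1 Proof of Lemma 3.1

The flows satisfying both norm bounds form a weakly compact convex set $\mathcal K$, so $\operatorname{div}\mathcal K$ is closed and convex in $L^2(\Pi)$. By separation and (1), it suffices to find, for each $u\in L^2(\Pi)$, a flow $F\in\mathcal K$ with $\langle f-\Pi f,u\rangle\le\langle F,\nabla u\rangle_E$.

Let $A_t=\{u>t\}$. Let $g_+(x)$ be the supremum of the averages of $|f|$ over the non-null sets $A_t$ containing $x$, with $\sup\emptyset=0$. Define $g_-$ likewise from the sets $A_t^c$. Both functions are at most $\|f\|_\infty$. Each family of sets is nested, so Doob's maximal inequality gives $\|g_\pm\|\le2\|f\|$. For $X\sim\Pi$ and $Y\sim P(X,\cdot)$, the conductance bound yields

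$$\begin{aligned}\langle f-\Pi f,u\rangle&=\int\Pi(A_t)\Pi(A_t^c)\{\Pi(f\mid A_t)-\Pi(f\mid A_t^c)\}\,dt\\&\le\Phi^{-1}\int\mathbb E\big[1_{\{u(Y)\le t<u(X)\}}\{g_+(X)+g_-(Y)\}\big]dt=\langle F,\nabla u\rangle_E .\end{aligned}$$

Here $F(x,y)=\{g_+(x)+g_-(y)\}/\Phi$ when $u(x)>u(y)$, extended by antisymmetry and by zero on ties. This flow lies in $\mathcal K$. ∎

### B.2 Proof of Proposition 3.2

Put $\beta=1/(1+\Gamma)$. Equation (2) is the fixed point equation of

$$v\mapsto(1-\beta)v+\beta\big(f-\operatorname{div}_\epsilon[\Gamma\nabla v]_L\big).$$

This map preserves order, because $\beta\Gamma=1-\beta$. Adding a constant $a$ to $v$ adds $(1-\beta)a$ to its image. It is therefore a contraction in the supremum norm with factor $1-\beta$, and its fixed point satisfies $|v|\le1$.

Let $v^0$ be the fixed point with $P$ in place of $P_\epsilon$. By (1), the two maps differ by at most $2\beta\epsilon L$, so $|v-v^0|\le2\epsilon L$. With $F$ from Lemma 3.1,

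$$\|v^0-\Pi f\|^2=\big\langle F-[\Gamma\nabla v^0]_L,\nabla v^0\big\rangle_E\le\tfrac12\sup_{s\ge0}s(L-\Gamma s)_+=\frac{L^2}{8\Gamma}.$$

Together with $\nu\le M\Pi$, this proves the inequality.

To evaluate $v$ at a point, apply the map $n$ times recursively, starting from zero. Replace each integral by an average over $N$ fresh draws. The recursion contains at most $(N+1)^n$ averages. By Hoeffding's inequality, outside an event of probability $2(N+1)^ne^{-N\delta^2/(2L^2)}$, each of them is accurate to $\delta$ when applied to the true $v$. The empirical maps also preserve order, so the final error is then at most $(1-\beta)^n+\delta$.

Clip the output to $[-1,1]$, and choose $\Gamma$, $1/\delta$, $n$ and $N$ large, in that order. This gives the limit for $D_\infty$. If $\Pi f^2\le1$, apply the result to $[f]_a/a$. The limiting error is at most $4\epsilon a/\Phi+1/(4a)$, whose infimum over $a$ is $2\sqrt{\epsilon/\Phi}$. ∎

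## C Proof of the upper bounds

### C.1 Running the approximate chain

The lazy kernel $(I+P)/2$ is positive and has spectral gap at least $\gamma/32$. Choose an integer $1\le t\le C\ell/\gamma$ with $\sqrt M(1-\gamma/32)^t\le\bar\epsilon$, and put $\beta=(t+1)\bar\epsilon$. We claim

$$D_{TV}\le\beta,\qquad D_2\le20\beta. \tag{5}$$

Both discrepancies are at most one, so assume $\beta<1$. Then $B>t+1$. After $t$ lazy approximate steps from $\nu$, the law is within $t\epsilon+\bar\epsilon\le\beta$ of $\Pi$. This proves the first claim and the upper bound in Theorem 2.5.

For the second, draw one point from $\nu$. Make $n=\lfloor(B-1)/t\rfloor\ge1/(2\beta)$ independent runs from it, and average $[f]_a$ over their endpoints, with $a=\beta^{-1/2}$. The conditional mean differs from $\Pi f$ in $L^2(\nu)$ by at most $2a\beta+\bar\epsilon+1/a\le4\sqrt\beta$. The expected conditional variance is at most $(1+a^2\beta)/n\le4\beta$. This proves (5).

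### C.2 Preparatory results

In Appendices C.2–C.5 we write $\epsilon$ for $\bar\epsilon$, which only weakens Assumption 2.2. Since $D_2\le1$ and $\Lambda\le2\Phi$, we may assume $\epsilon\le\min\{\Phi,\epsilon_0\}$ for a small universal $\epsilon_0$. Set

$$T=\ell^{-6}/\epsilon,\qquad\text{so that}\quad \epsilon T=\ell^{-6}\le1/64 .$$

We will use

$$\langle Rd,u\rangle_T=\langle d,u\rangle,\quad \|Rd\|_T\le\|d\|,\quad \|Rd\|_\infty\le\|d\|_\infty,\quad \|u\|\le\|u\|_T\le\sqrt{1+2T}\,\|u\| .$$

Let $X_t$ be the continuous-time chain that makes transitions at rate $T$, and let $\tau$ be an independent exponential time of mean one. Superscripts $\epsilon$ and $0$ indicate transitions by $P_\epsilon$ and $P$. For bounded $d$, put $Z_t=\int_0^td(X_s)ds$. Given $\lambda_0>0$, let $\lambda_j=2^j\lambda_0$ and $\xi_j=\pi/\lambda_j$, and define

$$w_j(x)=\mathbb E^\epsilon_xe^{i\xi_jZ_\tau},\qquad h_j=(w_j-1)\Big(1-\frac1{32|w_j-1|}\Big)_+,\qquad g=\frac1J\sum_{j<J}\frac{\operatorname{Im}h_j}{\xi_j}. \tag{6}$$

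**Lemma C.1** (Progress toward $Rd$). If $J\ge1$ and $\lambda_J\ge8\pi\|d\|_\infty$, then for a universal $c_0>0$,

$$\|Rd-g\|_T\le(1-c_0/J)\|Rd\|_T+\lambda_0 .$$

*Proof.* Put $\sigma=\|Rd\|_T$ and $W=J^{-1}\sum_{j<J}\|h_j\|_T^2/\xi_j^2$.

**Part (a): $\langle g,d\rangle\ge W\ge\|g\|_T^2$.** Drop the index $j$. Conditioning on the first transition gives $(1+T-i\xi d)w=1+TP_\epsilon w$. Equivalently,

$$H(w-1)-e=i\xi dw,\qquad e=T(P_\epsilon-P)w,\qquad |e|\le2\epsilon T\le\tfrac1{32}. \tag{7}$$

Pointwise, $\operatorname{Re}\bar h(w-1-e)\ge|h|(|w-1|-\frac1{32})=|h|^2$. The map from $w-1$ to $h$ is the identity minus the projection onto a disc. It is therefore firmly nonexpansive, which means $\operatorname{Re}(\overline{\nabla h}\,\nabla w)\ge|\nabla h|^2$. Also $\operatorname{Re}(iw\bar h)=\operatorname{Im}h$, since $(w-1)\bar h$ is real. Multiplying (7) by $\bar h$, integrating and taking real parts gives

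$$\|h\|_T^2\le\xi\langle\operatorname{Im}h,d\rangle .$$

Divide by $\xi^2$ and average over $j$ to get the first inequality. The second follows from convexity.

**Part (b): hitting probabilities.** Let $w_j^0$ be defined as $w_j$ but with the exact chain, and let $A_j=\{|w_j^0-1|>1/8\}$. This set is empty for $j\ge J$, because $|w_j^0-1|\le\xi_j\|d\|_\infty$. Let $q_j$ be the probability that the stationary exact chain visits $A_j$ before $\tau$. We show that

$$q_j\le256\|h_j\|_T^2. \tag{8}$$

The two chains can be coupled to agree up to $\tau$ with probability at least $1-\epsilon T$. Hence $|w_j-w_j^0|\le1/32$, and $16|h_j|\ge1$ on $A_j$. Let $\psi(x)$ be the hitting probability from $x$. Then $\psi=1$ and $H\psi\ge0$ on $A_j$, while $H\psi=0$ off $A_j$. Therefore

$$q_j=\Pi H\psi=\|\psi\|_T^2\le\langle16|h_j|,H\psi\rangle\le16\|h_j\|_T\|\psi\|_T,$$

which gives (8).

**Part (c): $\sigma^2\le C(\lambda_0^2+JW)$.** We use a good-$\lambda$ argument in the manner of Burkholder and Gundy [1970]. Let $\rho_j$ be the first time $|Z_t|=\lambda_j$, and let $E_j=\{\rho_j<\tau,\ X_{\rho_j}\notin A_j\}$. At time $\rho_j$ we have $e^{i\xi_jZ}=-1$. For $x\notin A_j$, the strong Markov property gives

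$$\tfrac18\ge\mathbb E_x^0(1-\cos\xi_jZ_\tau)\ge\mathbb E_x^0\big[1_{E_j}\{1+\operatorname{Re}w_j^0(X_{\rho_j})\}\big]\ge\tfrac{15}8\,\mathbb P_x^0(E_j).$$

Put $p_j=\mathbb P^0_\Pi(\rho_j<\tau)$. If $\rho_{j+1}<\tau$ and the path avoids $A_j$, then the path restarted at $\rho_j$ lies in $E_j$. Thus $p_{j+1}\le q_j+p_j/15$.

The sum $\Sigma=\sum_{j\ge0}\lambda_j^2p_j$ is finite, since $d$ is bounded and $\tau$ is exponential. It satisfies

$$\Sigma\le\lambda_0^2+4\sum_{j<J}\lambda_j^2q_j+\tfrac4{15}\Sigma .$$

By (8), $\Sigma\le C(\lambda_0^2+JW)$. Stationarity gives $2\sigma^2=2\langle d,Rd\rangle=\mathbb E_\Pi^0Z_\tau^2\le\lambda_0^2+4\Sigma$, which proves (c).

Finally, (a) and (c) give

$$\|Rd-g\|_T^2=\sigma^2-2\langle g,d\rangle+\|g\|_T^2\le\sigma^2-W\le\Big(1-\frac1{CJ}\Big)\sigma^2+\lambda_0^2 .\qquad∎$$

To iterate this step we must compute residuals, for which we use a trimmed mean. For bounded $u$, let $Y=u(x)-u(y)$ with $y\sim P_\epsilon(x,\cdot)$, and set

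$$\mathcal Tu(x)=\int_0^\infty\big\{(\mathbb P(Y>t)-\epsilon)_+-(\mathbb P(Y<-t)-\epsilon)_+\big\}dt .$$

**Lemma C.2** (Trimmed residual). $\|u+T\,\mathcal Tu-Hu\|\le4\ell^{-3}\|u\|_T$.

*Proof.* Let $s(x)^2=\int\{u(x)-u(y)\}^2P(x,dy)$. Each trimmed tail lies below the corresponding tail under $P$, by at most $\min\{2\epsilon,s^2/t^2\}$. The two deficits enter with opposite signs. Integrating over $t$ gives $|\mathcal Tu-(I-P)u|\le2\sqrt{2\epsilon}\,s$. Now use $\|s\|^2=2\|\nabla u\|_E^2\le2\|u\|_T^2/T$. ∎

### C.3 Monte Carlo implementation and the solver

We account for simulation noise by making it part of the state. Attach to each state a sequence $\omega=(\omega_1,\omega_2,\dots)$ of independent uniform seeds. Let $\nu$, $\Pi$ and both kernels draw this sequence afresh. Reversibility, Assumptions 2.2 and 2.3, and the flow of Lemma 3.1 carry over to the enlarged space, and so do Lemmas C.1 and C.2. All functions and norms now refer to that space. The seeds only represent the randomness of the simulation, and the algorithm need not control them.

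The computation proceeds in *stages*. Stage $i$ at $(x,\omega)$ uses $\omega_i$ to simulate $N=\lceil\epsilon^{-20}\rceil$ independent transitions of the approximate chain, or $N$ independent paths up to time $\tau$. It performs stages $1,\dots,i-1$ at every new point, and then replaces expectations by averages. Its result is a measurable function of $(x,\omega_1,\dots,\omega_i)$, defined everywhere.

Given $(x,\omega_1,\dots,\omega_{i-1})$, the $N$ terms of an average are independent and have the correct law. If they are bounded by $U$, the average has error at most $U/\sqrt N$ in $L^2(\Pi)$. A path has $T\le1/\epsilon$ transitions on average. So the expected number $n_i$ of calls for $i$ stages at one point satisfies $1+n_i\le(1+N/\epsilon)(1+n_{i-1})$, and

$$1+n_i\le\epsilon^{-22i}. \tag{9}$$

**Lemma C.3** (Solver with relative error). Let $d$ be computed by earlier stages, with $|d|\le\epsilon^{-3}$. A further $2\lceil\ell^2\rceil$ stages produce a function $\mathcal Sd$ with

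$$\|\mathcal Sd-Rd\|_T\le C_1\ell^{-2}\|Rd\|_T+\epsilon^2,$$

where $C_1$ is universal.

*Proof.* Put $U=\epsilon^{-3}$, $U'=\epsilon^{-5}$ and $\lambda_0=\epsilon^3$. Let $J$ be least with $\lambda_J\ge32\pi\epsilon^{-6}$, so $J\le C\log(1/\epsilon)$. Starting from $u_0=0$, define

$$d_i=d-u_i-T\,\widehat{\mathcal T}u_i,\qquad u_{i+1}=[u_i+\hat g_i]_{U'} .$$

Here $g_i$ is the function (6) for $d_i$, and hats denote Monte Carlo versions. Each iteration takes two stages. Since $|d_i|\le U+(1+2T)U'\le4\epsilon^{-6}$, Lemma C.1 applies to $d_i$. The thresholding maps are 1-Lipschitz, so

$$T\|\widehat{\mathcal T}u_i-\mathcal Tu_i\|\le\frac{2TU'}{\sqrt N}\le\epsilon^3,\qquad \|\hat g_i-g_i\|_T\le\frac{\lambda_J\sqrt{1+2T}}{\sqrt N}\le\epsilon^3 .$$

Write $v=Rd$, $\sigma=\|v\|_T$ and $r_i=\|v-u_i\|_T$. By Lemma C.2,

$$\|Rd_i-(v-u_i)\|_T\le4\ell^{-3}(r_i+\sigma)+\epsilon^3 .$$

Lemma C.1 then shows that $e=v-u_i-\hat g_i$ satisfies

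$$\|e\|_T\le(1-c_0/J)r_i+8\ell^{-3}(r_i+\sigma)+4\epsilon^3 .$$

It remains to control the clipping. The function $e'=v-u_{i+1}$ is the median of $v-U'$, $e$ and $v+U'$, where $|v|\le U$. Hence $|e'|\le|e|$ and $|\nabla e'|\le\max\{|\nabla e|,2U\}$. Moreover $e'=e$ wherever $|e|\le U'-U$. Chebyshev's inequality gives

$$\|e'\|_T^2\le\|e\|_T^2+\frac{4TU^2}{(U'-U)^2}\|e\|^2\le(1+16\epsilon^3)\|e\|_T^2 .$$

For small $\epsilon_0$ we obtain $r_{i+1}\le(1-c_0/(2J))r_i+9\ell^{-3}\sigma+5\epsilon^3$, with $r_0=\sigma$. The function $\mathcal Sd=u_{\lceil\ell^2\rceil}$ therefore has the stated accuracy. ∎

### C.4 Acceleration without accumulation of error

Fix $k\ge2$ and $r=1-1/k$. For sequences in a Hilbert space, put $\langle a,a'\rangle_r=\sum_{j\ge0}r^{2j}\langle a_j,a'_j\rangle$. By Parseval's identity, this is the mean over the circle $|\zeta|=r$ of the inner product of the generating functions. The delay $S$ acts as multiplication by $\zeta$, and $K$ as multiplication by $(1-\zeta)^{-b}$. In particular,

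$$\|Ka\|_r\le k^b\|a\|_r,\qquad \|\mathbf 1\|_r\le\sqrt k,\qquad (j+1)^b\le(K\mathbf 1)_j=\prod_{i=1}^j\Big(1+\frac bi\Big)\le j+1. \tag{10}$$

The next proof works in the frequency domain, in the spirit of Lessard et al. [2016].

**Lemma C.4** (Split momentum). Let $A$ be a linear contraction between real Hilbert spaces. Let $\mathcal C$ be a bounded closed convex set containing $0$ and $F$. Suppose $z_0=0$ and

$$z_{j+1}=\operatorname{Proj}_{\mathcal C}\big(z_j+\kappa A^*(K(y+e))_j\big),\qquad\text{where}\quad y=KAp,\quad p_j=F-z_j,$$

and $e$ is any sequence with $\|e\|_r<\infty$. Then $\|y\|_r\le2\ell\|e\|_r+4\ell^{3/2}|F|$, where $|\cdot|$ is the Hilbert norm.

*Proof.* For $j\ge1$, the projection inequality gives

$$\kappa\big\langle(SK(y+e))_j,Ap_j\big\rangle\le\langle p_{j-1}-p_j,p_j\rangle=\tfrac12\big(|p_{j-1}|^2-|p_j|^2-|p_j-p_{j-1}|^2\big).$$

Sum with weights $r^{2j}$ and use $p_0=F$ to get

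$$\kappa\langle SK(y+e),Ap\rangle_r+\tfrac12\|(I-S)p\|_r^2\le|F|^2 .$$

Since $Ap=K^{-1}y$ and $A$ is a contraction,

$$\langle SKy,K^{-1}y\rangle_r+\frac1{2\kappa}\|(I-S)K^{-1}y\|_r^2\le\frac{|F|^2}\kappa+|\langle SKe,K^{-1}y\rangle_r| . \tag{11}$$

Put $\Delta=1-\zeta$. Both inner products have multiplier $\zeta(\bar\Delta/\Delta)^b$, whose modulus is at most one. So the last term is at most $\|e\|_r\|y\|_r$. This is the reason for splitting the momentum equally.

Because $\operatorname{Re}\Delta>0$, we have $\operatorname{Re}(\bar\Delta/\Delta)^b\ge\cos(\pi b)\ge1/\ell$. The multiplier of the left side of (11) therefore has real part at least

$$1/\ell-|\Delta|+4\ell^2|\Delta|^{2+2b}.$$

If $|\Delta|\le1/(2\ell)$, this is at least $1/(2\ell)$. Otherwise $4\ell^2|\Delta|^{1+2b}\ge1$, and it is at least $1/\ell$. Hence

$$\|y\|_r^2/(2\ell)\le8\ell^2|F|^2+\|e\|_r\|y\|_r,$$

and the claim follows. ∎

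### C.5 Proof of the upper bound in Theorem 2.4

Let $k=\lfloor\min\{\Phi^{-1/2},\log B/(C_2\ell^3)\}\rfloor$, with $C_2$ a large universal constant. If $k<2$ or $\alpha\ge\Lambda/2$, then $\Lambda\le C\ell^6\gamma$ and (5) suffices. We may thus assume

$$2\le k\le\epsilon^{-1/2},\qquad \Phi^2k^2\ge c\ell^{-6}\Lambda. \tag{12}$$

**Part (a): one pass.** Put $a=\sqrt{\Phi/\epsilon}$ and $L=2a/\Phi$. Truncation changes the mean by $|\Pi f-\Pi[f]_a|\le\sqrt{\epsilon/\Phi}$. Given a current estimate $m\in[-1,1]$, let $\varphi=[f]_a-m$ and $\mu=\Pi\varphi$. Lemma 3.1, applied to $[f]_a$, gives a flow with

$$\operatorname{div}F=\varphi-\mu,\qquad \|F\|_\infty\le L,\qquad \|F\|_E\le4/\Phi .$$

Run (3) for $j<k$. Each $z_j(x,y)$ is determined by values already computed at $x$ and at $y$, so $\delta_j$ takes one stage. By (10), $|(K\delta)_j|\le k(a+1+L)\le\epsilon^{-3}$, so Lemma C.3 applies. For the analysis only, continue the recursion for $j\ge k$ with the exact operators $\operatorname{div}$ and $R$.

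Give flows the norm $T^{-1/2}\|\cdot\|_E$ and functions the norm $\|\cdot\|_T$. By (1), the operator $A=R\operatorname{div}$ has adjoint $T\nabla$, and it is a contraction. Projection onto $\mathcal C=\{z:\|z\|_\infty\le L\}$ is clipping. With $p_j=F-z_j$,

$$\delta_j=\mu+\operatorname{div}p_j+\eta_j,\qquad \|\eta_j\|\le2\epsilon L+L/\sqrt N\le3\epsilon L .$$

Consequently $\hat y=\mu K\mathbf 1+y+e$, where $y=KAp$ and $e=KR\eta+(\hat y-RK\delta)$. The operator $\nabla$ annihilates constant functions, so Lemma C.4 applies.

Put $\varpi=k^{b+1/2}$. Since $\log k\le\ell$, we have $\varpi\ge k/2$. Lemma C.3 and (10) give

$$\|e\|_r\le C_1\ell^{-2}\big(\|y\|_r+\varpi|\mu|\big)+C\varpi\epsilon L .$$

Substitute this in Lemma C.4. For small $\epsilon_0$ we have $2C_1/\ell\le1/2$, so the term in $\|y\|_r$ can be absorbed. The result is

$$\|y\|_r+\|e\|_r\le C\varpi\Big(\frac{|\mu|}\ell+\ell\epsilon L\Big)+\frac{C\ell^{3/2}}{\Phi\sqrt T}.$$

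The denominator in (4) is at least $k^{1+b}/2$. By Cauchy–Schwarz, $\|\sum_{j<k}(y_j+e_j)\|_T\le3\sqrt k\,\|y+e\|_r$. Hence $\|G-\mu\|\le C\|y+e\|_r/\varpi$. Using $\nu\le M\Pi$, $M\le\ell$ and (12), we conclude that for small $\epsilon_0$,

$$\mathbb E_\nu(G-\mu)^2\le CM\Big(\frac{\mu^2}{\ell^2}+\frac{\ell^2\epsilon}\Phi+\frac{\ell^9\epsilon}{\Phi^2k^2}\Big)\le\frac{\mu^2}{50}+C\ell^{16}\frac\epsilon\Lambda. \tag{13}$$

**Part (b): recentering.** Start from $m=0$. Make $\lceil\log_2(1/\epsilon)\rceil$ passes with fresh randomness, replacing $m$ by $[m+G]_1$ after each. Since $|\Pi[f]_a|\le1$, clipping does not increase the error. By (13), the final mean squared error for $\Pi[f]_a$ is at most $\epsilon+C\ell^{16}\epsilon/\Lambda$. The squared truncation error is at most $\epsilon/\Phi\le2\epsilon/\Lambda$.

**Part (c): cost.** Each pass has $k(1+2\lceil\ell^2\rceil)$ stages. By (9), the expected total number of calls is at most $\exp(Ck\ell^3)$. This is at most $\epsilon B$ when $C_2$ is large. Stop and output zero if the budget would be exceeded. By Markov's inequality, this adds at most $\epsilon$ to the risk.

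The bound on $D_2$ follows, and $D_\infty\le D_2$ holds by definition. ∎

### C.6 Proof of Corollary 2.6

Here $\epsilon$ again denotes the kernel error, so $\epsilon\le\bar\epsilon\le2\epsilon$. We may assume it is small. After $t=\lceil3/\alpha\rceil$ approximate steps from any start, the law is within $(1-\alpha)^t+\epsilon/\alpha<1/5$ of $\Pi$.

The estimator of Appendix C.1 and a pass of Appendix C.5 each use one initial draw. Suppose such a routine has mean squared error at most $s^2$ when started from $\Pi$. After the burn-in, its error is at most $5s$ with probability above $3/4$. The median of $C\ell$ independent copies then has error at most $5s$, except with probability $\epsilon$.

Use these medians in place of the routines, and clip all estimates of $\Pi f$ to $[-1,1]$. This multiplies the bounds (5) and (13) by $25$ and adds $4\epsilon$, so the recentering still contracts. In Appendix C.1, give each copy $\lceil1/\epsilon\rceil$ calls, for a total of at most $C\ell/\epsilon\le B$. In Appendix C.5, the extra cost is absorbed by increasing $C_2$. ∎

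## D Proof of the lower bounds

We place a small mass at the far end of a path. The path guarantees the conductance, while the approximation makes the far end hard to reach.

### D.1 A chain with a hidden region

Let $n=2\lfloor1/(16\Phi)\rfloor$, so that $n\ge4$ and $8\Phi\le1/n\le16\Phi$. For $0<m\le1/2$, give the *sites* $0,\dots,n$ the masses $\mu_0=1-m$ and $\mu_i=m/n$ for $i\ge1$.

Let $W$ move from a site $i\ge1$ to each neighbor with probability $1/4$. Let it move from $0$ to $1$ with probability $p=m/(4n(1-m))\le m/(2n)$, and otherwise hold. Then $W$ is reversible for $\mu$. For a parameter $u\ge1$, define

$$\beta=\frac{2\log(32u)}n,\qquad \rho=\alpha+\min\{\beta^2,1/n\},\qquad P(i,\cdot)=(1-\rho)W(i,\cdot)+\rho\mu .$$

Since $\alpha\le\rho\le1/2$, the Doeblin condition holds. A nonempty set of sites that omits $0$ has mass at most $m$, and the stationary flux out of it is at least $m/(8n)\ge\Phi m$. So $P$ satisfies Assumption 2.1.

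Let $Q(i,\cdot)=(1-\rho)W(i,\cdot)+\rho\delta_0$, where $\delta_0$ is the point mass at $0$. If $\beta^2>1/n$, also replace the move from $0$ to $1$ by a hold. In both cases,

$$\sup_i\|P(i,\cdot)-Q(i,\cdot)\|_{TV}\le2\rho m. \tag{14}$$

Call the sites $i>n/2$ *hidden*. Their total mass is $m/2$.

**Lemma D.1** (The hidden sites are rarely reached). For every $t$, $Q^t(0,\text{hidden})\le m/(5u)$.

*Proof.* If $\beta^2>1/n$, the chain never leaves $0$. Otherwise $\beta\le1/2$ and $\cosh\beta-1\le\beta^2\le\rho$. For $V(i)=\cosh(\beta i)-1$, we have $WV\le V+\frac\rho2(V+1)$ at sites $i\ge1$, and $WV(0)\le p\rho$. Hence

$$QV\le(1-\rho/2)V+(\rho/2)1_{\{i\ge1\}}+p\rho .$$

The law $Q^t(0,\cdot)$ is a mixture of the laws $W^s(0,\cdot)$, each of which is at most $2\mu$. It thus gives mass at most $2m$ to $\{i\ge1\}$. By induction, $Q^tV(0)\le2(m+p)\le3m$. On hidden sites, $V\ge\cosh(\log32u)-1\ge15u$. Markov's inequality completes the proof. ∎

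### D.2 Concealing the sites

Replace each site by $N\ge20B^2/m$ copies. At each transition, choose the copy number uniformly and independently. This preserves reversibility, the Doeblin condition and (14).

It also preserves the conductance bound. Suppose a set contains a fraction $a_i$ of the copies of site $i$. We need

$$\sum_{i,j}\mu_iP(i,j)a_i(1-a_j)\ge\Phi\sum_{i,j}\mu_i\mu_ja_i(1-a_j).$$

For the terms with $i\ne j$, average the conductance bound over the random set that includes each site $i$ independently with probability $a_i$. For the diagonal terms, use $P(i,i)\ge1/4\ge\Phi$.

Embed the copies in $\Theta=[0,3)$ by independent random labels. Copies of hidden sites receive uniform labels in an interval $I$, which is one of $[0,1)$, $[1,2)$ and $[2,3)$. All other copies receive uniform labels in $[0,1)$. Unlabeled points have no mass and make transitions as site $0$ does. Let $\nu$ be uniform on the copies of $0$, so $\nu\le2\Pi$. It suffices to bound the discrepancy averaged over the labels.

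Consider an *ideal experiment*, in which every call returns an independent uniform point of $[0,1)$. The calls form a forest. A call at a previously returned point is a child of the call that returned it, and all other calls are roots.

After the run, assign sites to the calls using fresh randomness. A draw from $\nu$ gets site $0$, any other root gets a draw from $Q(0,\cdot)$, and a child of a call with site $i$ gets a draw from $Q(i,\cdot)$. Given the whole run, the site of each call has law $Q^t(0,\cdot)$ for some $t$.

In the real experiment with kernel $Q$, each call reveals a new independent label until a copy number repeats. Almost surely, no unrevealed label is queried or output. The real and ideal experiments can therefore be coupled to agree until a copy number repeats or a label outside $[0,1)$ is drawn. A repeat has probability at most $B^2/N\le m/20$.

### D.3 Lower bounds in Theorem 2.4

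Take $u=B$, so that $\rho\le C\Lambda$, and let

$$m=\min\Big\{\frac12,\frac{\max\{\epsilon,1/(8B)\}}{2\rho}\Big\}\ge c\min\{1,\bar\epsilon/\Lambda\}.$$

If $\epsilon\ge1/(8B)$, take $P_\epsilon=Q$, which is allowed by (14). Otherwise take $P_\epsilon=P$. In that case (14) couples all $B$ calls to calls of $Q$, except with probability $1/8$.

Let $f=a(1_{[1,2)}-1_{[2,3)})$. The choices $I=[1,2)$ and $I=[2,3)$ give $\Pi f=am/2$ and $\Pi f=-am/2$. By Lemma D.1 and a union bound, under either choice the real experiment agrees with the same ideal one except with probability

$$\frac18+\frac m5+\frac m{20}\le\frac14 .$$

The two output laws are thus within $1/2$ in total variation. For one of the choices, the error is at least $am/2$ with probability at least $1/4$. The risk is then at least $a^2m^2/16$.

Taking $a=\sqrt{2/m}$ gives $\Pi f^2=1$ and $D_2\ge m/8$. Taking $a=1$ gives $D_\infty\ge m^2/16$. ∎

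### D.4 Lower bound in Theorem 2.5

Assume $\epsilon>0$. Take $u=1$, so that $\rho\le C\gamma$. Let $m=\min\{1/2,\epsilon/(2\rho)\}$, $P_\epsilon=Q$ and $I=[0,1)$.

In the ideal experiment, the algorithm chooses its output before the sites are assigned. By Lemma D.1, the output has a hidden site with probability at most $m/5$, however large $B$ is. In the real experiment, this probability is at most $m/5+m/20=m/4$. The hidden sites have mass $m/2$, so $D_{TV}\ge m/4$. ∎

## E Proof of Remark 2.2

Let $P$ be the walk on $\{1,\dots,n\}$, $n\ge3$, that moves to each neighbor with probability $1/4$ and otherwise holds. Its invariant law $\Pi$ is uniform. The function $f(i)=\cos(\pi(i-\frac12)/n)$ is an eigenfunction, with eigenvalue $1-g$ for some $0<g\le3/n^2$.

Put $\epsilon=3/n^2$, $\Pi'=(1+f/2)\Pi$ and $\mu=\{\Pi'-(1-\epsilon)\Pi'P\}/\epsilon$. The density of $\mu$ with respect to $\Pi$ is $1+\frac12f\{1+(1-\epsilon)g/\epsilon\}\ge0$, so $\mu$ is a probability measure. The kernel $P'(i,\cdot)=(1-\epsilon)P(i,\cdot)+\epsilon\mu$ has invariant law $\Pi'$.

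Since $\Pi/2\le\Pi'\le3\Pi/2$, both chains have conductance at least $c/n$. The choices $P_\epsilon=P$ and $\nu=\Pi$ satisfy Assumptions 2.2 and 2.3 for both, so no algorithm can distinguish them. But $\Pi'f-\Pi f=1/4$. ∎

## References

P. Alquier, N. Friel, R. Everitt and A. Boland. Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. *Statistics and Computing*, 26, 2016.

C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Annals of Applied Probability*, 34, 2024.

A. Azarmehr, S. Behnezhad, A. Ghafari and M. Sudan. Markov chains with rewinding. arXiv:2602.16028, 2026.

W. Ben-Ameur, P. Bianchi and J. Jakubowicz. Robust consensus in distributed networks using total variation. arXiv:1309.7264, 2013.

M. Bressan, E. Peserico and L. Pretto. On approximating the stationary distribution of time-reversible Markov chains. arXiv:1801.00196, 2018.

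D. L. Burkholder and R. F. Gundy. Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Mathematica*, 124, 1970.

O. Devolder, F. Glineur and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146, 2014.

J. Gaitonde and E. Mossel. On algorithmic robustness of corrupted Markov chains. arXiv:2507.15176, 2025.

L. He, S. P. Karimireddy and M. Jaggi. Byzantine-robust decentralized learning via ClippedGossip. arXiv:2202.01545, 2022.

P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35, 1964.

J. E. Johndrow and J. C. Mattingly. Error bounds for approximations of Markov chains used in Bayesian sampling. arXiv:1711.05382, 2017.

J. E. Johndrow, J. C. Mattingly, S. Mukherjee and D. Dunson. Approximations of Markov chains and Bayesian inference. arXiv:1508.03387, version of January 2016.

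M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.

G. F. Lawler and A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Transactions of the American Mathematical Society*, 309, 1988.

Y. T. Lee, S. Rao and N. Srivastava. A new approach to computing maximum flows using electrical flows. In *Proceedings of STOC*, 2013.

L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26, 2016.

N. Lin, Y. Liu and A. Smith. Perturbation analysis of Markov chain Monte Carlo for graphical models. arXiv:2312.14246, 2023.

N. Lin, A. Smith and Y. Q. Zhao. Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495, 2026.

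A. Y. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. *Journal of Applied Probability*, 42, 2005.

J. Negrea and J. S. Rosenthal. Approximations of geometrically ergodic reversible Markov chains. arXiv:1702.07441, 2017.

N. S. Pillai and A. Smith. Ergodicity of approximate MCMC chains with applications to large data sets. arXiv:1405.0182, 2014.

D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli*, 24, 2018.

D. Rudolf, A. Smith and M. Quiroz. Perturbations of Markov chains. arXiv:2404.10251, 2024.

G. Strang. Maximal flow through a domain. *Mathematical Programming*, 26, 1983.
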